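# Sharp Operator Norm Rates for Bayesian Sparse Precision Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A precision factor model writes a $d\times d$ Gaussian precision matrix as a low-rank term plus a diagonal. For $q$ factors with $s$ nonzero loadings each, Chandra, Müller and Sarkar (2021) obtained the operator norm posterior concentration rate $(sq)^4\log d\,\sqrt{sq\log d/n}$. We show that an explicit spike-and-slab prior, which uses neither $s$ nor $q$, attains the rate $\sqrt{s(\log d+q)/n}$. This is minimax optimal for $q=O(\log d)$. When $q$ diverges, it also beats the rate $\sqrt{sq\log d/n}$ known for column-sparse covariance factor models. We then determine the minimax rate over the whole class studied by those authors. It is $\sqrt{s\log d/n}\,(1+q/\log d)^{1/4}$. Finally, we sharpen the guarantee for their Dirichlet–Laplace prior and prove that this prior is not minimax optimal in general.

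**Key Words:** Column sparsity, Factor models, Minimax rate, Operator norm, Posterior concentration, Precision matrix estimation

## 1 Introduction

The precision matrix $\Omega$ of a Gaussian vector in $\mathbb R^d$ determines its conditional independence graph. When $d$ exceeds the sample size $n$, estimating $\Omega$ requires structure. Chandra, Müller and Sarkar (2021), henceforth CMS, take $\Omega$ to be $\Lambda\Lambda^{\rm T}$ plus a diagonal matrix and place a Dirichlet–Laplace (DL) prior on the loadings $\Lambda$. Their model has since been extended to time series (Dunson, 2026).

Suppose that the true loading matrix has $q$ columns with at most $s$ nonzero entries each, and that $\bar q\ge q$ columns are fitted. Theorem 1 of CMS gives posterior concentration in operator norm at the rate
$$(sq)^4\log(d\bar q)\sqrt{sq\log(d\bar q)/n}.\tag{1}$$
Their lower bound, stated for bounded $q$, is $\sqrt{s\log d/n}$. In this article we ask how much of the gap is real.

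**Existing Results for Sparse Factor Models:** Most of the theory concerns covariance matrices. For column-sparse loadings and bounded eigenvalues, Pati et al. (2014) obtained the rate $\sqrt{sq^3\log d\log n/n}$. Gao and Zhou (2015), whose work is the closest to ours, improved it to $\sqrt{sq\log d/n}$ for orthogonal columns and $q=O(\log d)$. They left open whether the factor $q$ is needed in operator norm. It is needed in Frobenius norm (Vu and Lei, 2013).

A second line of work bounds the number of nonzero rows (Cai et al., 2015; Xie et al., 2022; Ohn et al., 2023). A column-sparse matrix can have $sq$ nonzero rows, so these results do not remove the factor $q$ either. The usual prior mass and testing argument works at the Frobenius scale, and going below that scale is a recognized difficulty (Hoffmann et al., 2015; Maleki et al., 2026).

**Our Proposed Approach:** We compare the posterior density before and after three moves: deleting rows of $\Lambda$, adding a row, and translating $\Lambda$ by a rank-one matrix. Related changes of variables were used for supremum norm rates by Castillo (2014) and Hoffmann et al. (2015). Here they show that a posterior draw nearly solves a penalized score equation. Column sparsity then bounds the total shrinkage bias, in operator norm, by $\sqrt s$ times the bias in a single row.

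**Our Key Contributions:** We provide (a) an adaptive prior with concentration rate $\sqrt{s(\log d+q)/n}$, (b) the minimax rate over the class of CMS, which changes form at $q\asymp\log d$, and (c) upper and lower bounds for the original DL posterior.

**Outline of the Article:** Section 2 gives the prior and the results, and Section 3 discusses what remains open. The proofs are in the supplementary materials.

## 2 Gaussian Precision Factor Models

We observe
$$y_1,\dots,y_n\overset{\rm iid}\sim {\rm N}_d(0,\Omega^{-1}),\qquad \Omega=\Lambda\Lambda^{\rm T}+\delta^2I_d,\tag{2}$$
where $\Lambda$ is $d\times k$ with rows $\lambda_1,\dots,\lambda_d$. As in the theory of CMS, the diagonal part is scalar. Throughout, $L=\log d$ and $\kappa\in(0,1/2]$ is fixed.

### 2.1 Prior Specification

Let $k$ be uniform on $\{1,\dots,d-1\}$. Independently, let $\delta^2$ be uniform on $[\kappa/2,2/\kappa]$. Given $k$, the rows are independent. Each is zero with probability $1-\nu_k$, where $\nu_k=e^{-A(k+L)}$ for a constant $A\ge2$. Otherwise it has the multivariate Cauchy density
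$$g_k(\lambda)=\frac{\Gamma\{(k+1)/2\}}{\pi^{(k+1)/2}}\Big(\frac nk\Big)^{k/2}\Big(1+\frac{n\|\lambda\|^2}{k}\Big)^{-(k+1)/2}.$$
The prior $\Pi$ is this joint law conditioned on all $k$ singular values of $\Lambda$ lying in $[\kappa/2,2/\kappa]$.

The ingredients have precedents. Ohn et al. (2023) couple row inclusion to the rank, Gao and Zhou (2015) build an eigengap into the prior, and Dalalyan and Tsybakov (2012) use heavy tails at a small scale.

### 2.2 Posterior Concentration

**Preliminaries and Notation:** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_{\min}$ for the smallest singular value. The integers $d,s,q$ depend on $n$, and $d\to\infty$. Positive constants $c,C$ do not depend on $n,d,s,q$ and may differ between occurrences.

**Assumptions on the Data Generating Process:** The true precision matrix is $\Omega_0=\Lambda_0\Lambda_0^{\rm T}+\delta_0^2I_d$, where $\Lambda_0$ is $d\times q$.

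- **(A1)** $2q\le d$ and $sq(L+q\log q)=o(n)$.
- **(A2)** Each column of $\Lambda_0$ has at most $s$ nonzero entries, and its $q$ singular values lie in $[\kappa,1/\kappa]$.
- **(A3)** $\delta_0^2\in[\kappa,1/\kappa]$.

Let $\mathcal P(s,q)$ be the class defined by (A2) and (A3). These are conditions (C2) and (C3) of CMS with the constants named. In place of (A1), their condition (C1) amounts to
$$s^2=O(L),\qquad q=O(sL),\qquad sqL=o(n).\tag{3}$$

**Theorem 1.** *Let $A$ exceed a constant depending only on $\kappa$, and put*
$$\epsilon_n=\sqrt{s(\log d+q)/n}.$$
*There is a constant $M=M(\kappa,A)$ such that, under (A1),*
$$\sup_{\Omega_0\in\mathcal P(s,q)}\mathbb E_{\Omega_0}\Pi\big(k\ne q\ \text{ or }\ \|\Omega-\Omega_0\|_2>M\epsilon_n\mid y_{1:n}\big)\to0.$$

**Remark 1.** The rate (1) exceeds $\epsilon_n$ by a factor of at least $(sq)^4L\sqrt{\min(q,L)/2}$. Theorem 1 does not need the first two restrictions in (3), so $s$ and $q$ may grow polynomially in $d$. Moreover, (1) is bounded only if $n\ge c(sq)^9L^3$. Under (3), assumption (A1) therefore holds whenever (1) is bounded.

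### 2.3 The Minimax Rate

**Theorem 2.** *Let $s\ge2$, $sqL=o(n)$ and $sq\le d^{1-\gamma}$ for a fixed $\gamma>0$. Put*
$$\psi_n^2=\frac{sL+s\sqrt{qL}+q}{n},\qquad \bar\psi_n^2=\psi_n^2+\frac{s\sqrt q\log q}{n}.$$

*(a) For all large $n$,*
$$\inf_{\hat\Omega}\sup_{\Omega_0\in\mathcal P(s,q)}\mathbb P_{\Omega_0}\big(\|\hat\Omega-\Omega_0\|_2\ge c\psi_n\big)\ge1/2.$$

*(b) There is an estimator with*
$$\sup_{\Omega_0\in\mathcal P(s,q)}\mathbb P_{\Omega_0}\big(\|\hat\Omega-\Omega_0\|_2> C\bar\psi_n\big)\to0.$$

*In particular, $\psi_n$ is the minimax rate whenever $\log^2q=O(\log d)$.*

**Remark 2.** If $q=O(L)$, then $\epsilon_n\asymp\psi_n\asymp\sqrt{sL/n}$. The posterior in Theorem 1 is then minimax optimal, with no logarithmic loss, and $\log d$ factors cost no more than one.

**Remark 3.** Under (3) we have $q=O(L^{3/2})$. Theorem 2 thus gives the minimax rate $\sqrt{sL/n}\,(1+q/L)^{1/4}$ throughout the class of CMS. For $q\gg L$, Theorem 1 falls short of this rate by the factor $(q/L)^{1/4}$, which is $O(L^{1/8})$ under (3).

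### 2.4 The Dirichlet–Laplace Prior

Let $\Pi_{\rm DL}$ be the prior in Theorem 1 of CMS, with $q\le\bar q\le n$ columns. Its loadings are iid Laplace variables with independent ${\rm Ga}(a,b)$ scales (Bhattacharya et al., 2015), where $a=1/(d\bar q)$ and $b=\log^{3/2}(d\bar q)$. The parameter $\delta^2$ has a gamma prior truncated to a fixed nondegenerate subinterval of $[\kappa,1/\kappa]$ that contains $\delta_0^2$.

**Theorem 3.** *(a) If $\log n=O(L)$ and $sqL^2=o(n)$, then for any $\Omega_0\in\mathcal P(s,q)$ and $M_n\to\infty$,*
$$\mathbb E_{\Omega_0}\Pi_{\rm DL}\big(\|\Omega-\Omega_0\|_F>M_nL\sqrt{sq/n}\mid y_{1:n}\big)\to0.$$

*(b) If $\log n=o(L)$, $q\to\infty$ and $qL=o(n)$, there are $\Omega_0\in\mathcal P(2,q)$ such that*
$$\mathbb E_{\Omega_0}\Pi_{\rm DL}\big(\|\Omega-\Omega_0\|_2\le c\sqrt{qL/n}\mid y_{1:n}\big)\to0.$$

**Remark 4.** Part (a) improves (1) by the factor $(sq)^4\sqrt L$, for the same prior and in a stronger norm. Part (b) shows that, under (3) with $\log n=o(L)$, this prior misses the minimax rate whenever $q/s\to\infty$. A change of prior is therefore necessary for Theorem 1.

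## 3 Discussion

In operator norm, sparse factors can be added at no cost until there are about $\log d$ of them, and a prior with independent rows, conditioned on its spectrum, achieves this adaptively.

Several questions remain. We have not exhibited a minimax posterior for $q\gg\log d$. Outside the class of CMS, when $\log^2q\gg\log d$, the two bounds in Theorem 2 can differ by a factor of up to $(\log d)^{1/4}$. Our prior uses the constant $\kappa$, and we make no claim about computation or about unequal diagonal entries.

## References

Bhattacharya, A., Pati, D., Pillai, N. S., and Dunson, D. B. (2015). Dirichlet–Laplace priors for optimal shrinkage. *J. Amer. Statist. Assoc.*, **110**, 1479–1490.

Cai, T. T., Ma, Z., and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.*, **41**, 3074–3110.

Cai, T. T., Ma, Z., and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, **161**, 781–815.

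Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.*, **42**, 2058–2091.

Chandra, N. K., Müller, P., and Sarkar, A. (2021). Bayesian scalable precision factor analysis for massive sparse Gaussian graphical models. arXiv:2107.11316.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a $p$-dimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Dalalyan, A. S. and Tsybakov, A. B. (2012). Sparse regression learning by aggregation and Langevin Monte-Carlo. *J. Comput. System Sci.*, **78**, 1423–1443.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, **6**, 899–929.

Dunson, P. (2026). Bayesian precision factor models for high-dimensional macroeconomic time series. arXiv:2611.12368.

Gao, C. and Zhou, H. H. (2015). Rate-optimal posterior contraction for sparse PCA. *Ann. Statist.*, **43**, 785–818.

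Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.*, **43**, 2259–2295.

Maleki, A., Sen, S., Balakrishnan, S., et al. (2026). High-dimensional statistics: Reflections on progress and open problems. arXiv:2605.05076.

Ohn, I., Lin, L., and Kim, Y. (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.

Pati, D., Bhattacharya, A., Pillai, N. S., and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *Ann. Statist.*, **42**, 1102–1130.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

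Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, **41**, 2905–2947.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, **133**, 167–178.

Xie, F., Cape, J., Priebe, C. E., and Xu, Y. (2022). Bayesian sparse spiked covariance model with a continuous matrix shrinkage prior. *Bayesian Anal.*, **17**, 1193–1217.

# Supplementary Materials

## S.1 Proofs of Theoretical Results

**Notations:** Let $S=n^{-1}\sum_i y_iy_i^{\rm T}$, $\Sigma=\Omega^{-1}$, $\Sigma_0=\Omega_0^{-1}$ and $Z=S-\Sigma_0$. For a matrix $X$, we write $X_j$ for a row, $X_J$ for a set of rows and $X_{JK}$ for a block. "With high probability" means with probability tending to one, uniformly over the class. We take $n$ large throughout.

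Woodbury's identity gives
$$\Sigma_0=\delta_0^{-2}I-\Lambda_0G\Lambda_0^{\rm T},\qquad G=\delta_0^{-2}(\delta_0^2I+\Lambda_0^{\rm T}\Lambda_0)^{-1},$$
and the eigenvalues of $G$ lie in $[c,C]$. The log-likelihood $\ell(\Omega)=\frac n2\{\log\det\Omega-{\rm tr}(S\Omega)\}$ satisfies
$$\ell(\Omega)-\ell(\Omega_0)=-\tfrac n2\langle Z,\Omega-\Omega_0\rangle-n\,{\rm KL}(\Omega_0\|\Omega).\tag{S.1}$$
Here ${\rm KL}(\Omega_0\|\Omega)\asymp\|\Omega-\Omega_0\|_F^2$ when both matrices have eigenvalues in $[c,C]$.

**Lemma 1.** *(i) If the columns of $X$ are $s$-sparse and $\|X_j\|\le r+\zeta_j$ with $r,\zeta_j\ge0$, then $\|X\|_2\le\sqrt s\,r+\|\zeta\|$.*

*(ii) For $i=1,2$, let $\Omega_i=\Lambda_i\Lambda_i^{\rm T}+\delta_i^2I$, where $\Lambda_i$ has fewer columns than rows and $s_{\min}(\Lambda_i)\ge\kappa/2$. Suppose $x=\|\Omega_1-\Omega_2\|_F\le\kappa^2/16$, and let $U$ be an orthonormal basis of the range of $\Lambda_1$. Then the two ranks agree, $|\delta_1^2-\delta_2^2|\le x$, $\|\Lambda_1\Lambda_1^{\rm T}-\Lambda_2\Lambda_2^{\rm T}\|_2\le2x$, and*
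$$s_{\min}(U^{\rm T}\Lambda_2)\ge\kappa/3,\qquad\|(I-UU^{\rm T})\Lambda_2\|_F\le3x/\kappa.$$

*Proof.* (i) By scaling rows, write $X=X'+X''$, where $X'$ has $s$-sparse columns, $\|X'_j\|\le r$ and $\|X''\|_F\le\|\zeta\|$. Cauchy–Schwarz in each column gives $\|X'^{\rm T}u\|^2\le s\sum_ju_j^2\|X_j'\|^2\le sr^2\|u\|^2$.

(ii) The least eigenvalue of $\Omega_i$ is $\delta_i^2$, so the first three claims follow from Weyl's inequality. Next, $U^{\rm T}\Lambda_2\Lambda_2^{\rm T}U\succeq(\kappa^2/4-2x)I\succeq(\kappa^2/8)I$. The last claim follows from
$$(I-UU^{\rm T})(\Omega_2-\Omega_1)U=(I-UU^{\rm T})\Lambda_2(\Lambda_2^{\rm T}U).\qquad\square$$

**Lemma 2.** *Let $\|\Sigma_0\|_2\le C$, $p\ge1$, $t\ge0$ and $p+t\le Cn$. Each of the following holds with probability at least $1-Ce^{-t}$.*

*(i) For fixed $U,V$ with at most $p$ orthonormal columns each, $\|U^{\rm T}ZV\|_2\le C\sqrt{(p+t)/n}$.*

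*(ii) For a fixed matrix-valued polynomial $\phi$ of degree at most two on $\mathbb R^p$,*
$$|\langle Z,\phi(x)\rangle|\le C\sqrt{(p+t)/n}\,\|\phi(x)\|_F\quad\text{for all }x.$$

*Proof.* For a fixed matrix $X$, diagonalization and Bernstein's inequality (Vershynin, 2012) give
$$\mathbb P\big\{|\langle Z,X\rangle|>C\|X\|_F(\sqrt{t/n}+t/n)\big\}\le2e^{-t}.\tag{S.2}$$
Part (i) follows by taking $1/4$-nets of the two unit spheres.

For (ii), let $\mathcal T=\{\phi(x)/\|\phi(x)\|_F:\phi(x)\ne0\}$. We bound its entropy by random separation, in the manner of Dudley (1978). Take $N$ points of $\mathcal T$ at mutual distances at least $\tau\in(0,1]$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\tau/\pi$. Hence some $h=p+\lceil2\pi\tau^{-1}\log N\rceil$ hyperplanes avoid all the points and separate all pairs.

By Warren (1968), $h\ge p$ polynomials of degree at most two in $p$ variables have at most $(8eh/p)^p$ strict sign patterns. So $u=p^{-1}\log N$ satisfies $e^u\le C(1+u)/\tau$, which gives $\log N\le Cp\log(2/\tau)$.

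Now chain through $2^{-i}$-nets of $\mathcal T$, $i\ge0$. Level $i$ has at most $e^{Cp(i+1)}$ increments, each of norm at most $3\cdot2^{-i}$. Apply (S.2) to them with $t+C'p(i+1)$ in place of $t$, and sum over $i$. $\square$

### S.1.1 Posterior Concentration

**Proof of Theorem 1.** Put $m=sq$ and $r=\sqrt{(q+L)/n}$, so that $\epsilon_n=\sqrt s\,r\to0$ and $n\epsilon_n^2=m+sL$. Let $K$ and $K_0$ be the sets of nonzero rows of $\Lambda$ and $\Lambda_0$. Then $|K_0|\le m$. Let $U_0$ be an orthonormal basis of the range of $\Lambda_0$, and let $Q_0=I-U_0U_0^{\rm T}$.

By Lemma 2(i) and union bounds, with high probability
$$\max_j\|Z_jU_0\|+\max_j|Z_{jj}|\le Cr,\qquad \|Z_{K_0\cup J,K_0\cup J}\|_2\le C\sqrt{\frac{m+(|J|+1)L}{n}}\tag{S.3}$$
for all $J$ with $|J|L\le n$. We fix such data.

For a small constant $\eta=\eta(\kappa)$, let
$$\mathcal N=\{\|\Omega-\Omega_0\|_F\le\eta,\ |K|L\le\eta^2n\}.$$
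Lemma 3 below shows that $\mathcal N$ has posterior probability tending to one. On $\mathcal N$, Lemma 1(ii) gives
$$k=q,\quad|\delta^2-\delta_0^2|\le\eta,\quad s_{\min}(U_0^{\rm T}\Lambda)\ge\kappa/3,\quad\|Q_0\Lambda\|_F\le3\eta/\kappa\le1.\tag{S.4}$$
It also places the squared singular values of $\Lambda$ within $2\eta$ of $[\kappa^2,\kappa^{-2}]$. For small $\eta$, a point of $\mathcal N$ therefore still meets the constraints of the prior after $\Lambda$ or $\delta^2$ is changed by at most $3\eta/\kappa$ in norm. All moves below are this small.

For $k=q$ and row set $K$, the posterior density of $(\Lambda_K,\delta^2)$ is proportional to
$$\Big(\frac{\nu_q}{1-\nu_q}\Big)^{|K|}e^f,\qquad f=\ell+\sum_{j\in K}\log g_q(\lambda_j),$$
with the same normalizing constant for all $K$. We shall use $\det\Omega=\delta^{2(d-q)}\det(\delta^2I+\Lambda^{\rm T}\Lambda)$. Define
$$X=(\Sigma-S)\Lambda,\qquad W={\rm diag}(w_1,\dots,w_d),\qquad w_j=\frac{q+1}{q+n\|\lambda_j\|^2}.$$
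Then $0<w_j\le2$ and $w_j\|\lambda_j\|\le r$ for all $j$, and $w_j\ge1$ for $j\notin K$.

*Step 1: Deleting rows.* Let $J=K\setminus K_0$ be nonempty. Write $\Lambda=\Lambda'+E$, where $E$ carries the rows in $J$. Since $U_0$ vanishes on $J$, we have $\|E\|_F\le\|Q_0\Lambda\|_F$. Also $(\Sigma_0)_{JK_0}=0$ and $(\Sigma_0)_{JJ}=\delta_0^{-2}I$. Concavity of $\log\det$ and (S.3) give, on $\mathcal N$,
$$\ell(\Lambda,\delta^2)-\ell(\Lambda',\delta^2)\le\frac n2\Big\{\frac1{\delta^2+\kappa^2/4}-\frac1{\delta_0^2}+C\eta\Big\}\|E\|_F^2+n\|E\|_F\|Z_J\Lambda'\|_F.$$
For small $\eta$ the term in braces is at most $-c$. The right side is then at most $Cn\|Z_J\Lambda'\|_F^2$.

Split $\Lambda'=U_0U_0^{\rm T}\Lambda'+Q_0\Lambda'$. The second term is supported on $K_0$ and has Frobenius norm at most one. So
$$n\|Z_J\Lambda'\|_F^2\le Cn\big(\|Z_JU_0\|_F^2+\|Z_{JK_0}\|_2^2\big)\le C\{|J|(q+L)+m\}.$$
The constants so far depend only on $\kappa$. If $|J|L\ge m$, integrating out the rows in $J$ gives
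$$\Pi(\mathcal N,\ K\setminus K_0=J\mid y_{1:n})\le(2\nu_q)^{|J|}e^{C|J|(q+L)}\le d^{-2|J|}$$
for large $A$. The sum over nonempty $J$ tends to zero. We may therefore assume $|J|L<m$. With $K^*=K\cup K_0$, this gives
$$|K|\le2m,\qquad\|Z_{K^*K^*}\|_2\le C\epsilon_n.\tag{S.5}$$

*Step 2: Adding a row.* For $j\notin K$ we have $X_j=-S_j\Lambda$. Inserting $x\in\mathbb R^q$ as row $j$ does not decrease the determinant, so it changes $\ell$ by at least $nX_jx-Cn\|x\|^2$.

Suppose $\|X_j\|\ge M_1r$. On the ball of radius $r/2$ about $rX_j^{\rm T}/\|X_j\|$, the change is at least $(M_1/2-C)nr^2$. This ball contains a cube of side $n^{-1/2}$. Stirling's formula gives $g_q(x)\ge(cn)^{q/2}e^{-n\|x\|^2}$, so the ball has $g_q$-mass at least $e^{-Cnr^2}$. Comparing the posterior masses before and after insertion,
$$\Pi(\mathcal N,\ j\notin K,\ \|X_j\|\ge M_1r\mid y_{1:n})\le e^{(A+C-M_1/2)(q+L)}\le d^{-2}$$
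for a large constant $M_1$. We take a union bound over $j$.

*Step 3: Translating.* Fix $K$ with $|K|\le2m$. The gradient of $f$ in $\Lambda_K$ is $n(X-W\Lambda)_K$. Starting from $\mathcal N$, the second derivative of $f$ along a translation $V$ with $\|V\|_F\le\eta$ is at least $-Cn\|V\|_F^2$. Indeed, $\Sigma$, $\Lambda$ and $S_{KK}$ have bounded operator norms, and $\nabla^2\log g_q\succeq-2nI$.

On the event $\langle(X-W\Lambda)_K,V\rangle\ge M_2\|V\|_F^2$, translation by $V$ thus increases $f$ by at least $(M_2-C)n\|V\|_F^2$. Lebesgue measure is translation invariant. Hence the intersection of this event with $\mathcal N$ has posterior probability, given $K$, at most $\exp\{-(M_2-C)n\|V\|_F^2\}$.

Apply this with $V=\epsilon_nuv^{\rm T}$ and with $V=re_jv^{\rm T}$ for $j\in K$, where $u$ and $v$ range over $1/4$-nets of the unit spheres. There are at most $9^{3m}$ and $d\,9^q$ choices, respectively. For large $M_2$ both union bounds tend to zero, uniformly in $K$.

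The same argument applies to $\delta^2$ with step $\pm r$. In that coordinate the derivative of $f$ is $\frac n2{\rm tr}(\Sigma-S)$, and the second derivative is at least $-Cnd$. Together with Step 2, we obtain, outside a subset of $\mathcal N$ of vanishing posterior probability,
$$\|(X-W\Lambda)_K\|_2\le C\epsilon_n,\qquad\max_{j\le d}\|X_j\|\le Cr,\qquad|{\rm tr}(\Sigma-S)|\le Cdr.\tag{S.6}$$

*Step 4: Solving the score equation.* The rest is deterministic. Put
$$B=\delta_0^{-2}I-(\delta^2I+\Lambda^{\rm T}\Lambda)^{-1},\qquad N=G\Lambda_0^{\rm T}\Lambda B^{-1},\qquad D=\Lambda_0N-\Lambda.$$
By (S.4), the eigenvalues of $B$ and the singular values of $N$ lie in $[c,C]$. Since $\Sigma\Lambda=\Lambda(\delta^2I+\Lambda^{\rm T}\Lambda)^{-1}$,
$$DB=(\Sigma-\Sigma_0)\Lambda=X+Z\Lambda.\tag{S.7}$$

For $j\in K_0$, let $\zeta_j=\|Z_jQ_0\Lambda\|$. The matrix $Q_0\Lambda$ is supported on $K^*$, so (S.4) and (S.5) give $\|\zeta\|\le C\epsilon_n$. By (S.3), (S.6) and (S.7), $\|D_j\|\le C(r+\zeta_j)$. The nonzero rows $\lambda_{0j}$ of $\Lambda_0$ therefore satisfy
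$$w_j\|\lambda_{0j}\|\le Cw_j(\|\lambda_j\|+\|D_j\|)\le C(r+\zeta_j).$$
The matrix $W\Lambda_0$ has $s$-sparse columns, so Lemma 1(i) yields
$$\|W\Lambda_0\|_2\le C\epsilon_n.\tag{S.8}$$
Off $K$ we have $w_j\ge1$ and $D_{K^c}=(\Lambda_0)_{K^c}N$. Hence $\|D_{K^c}\|_2\le C\epsilon_n$.

On $K$, equation (S.7) gives
$$D_KB+W_{KK}D_K=(X-W\Lambda)_K+Z_{KK}\Lambda_K+(W\Lambda_0N)_K.$$
The right side has operator norm at most $C\epsilon_n$, by (S.5), (S.6) and (S.8). Evaluated at leading singular vectors $u,v$ of $D_K$, the left side equals
$$\|D_K\|_2\,(v^{\rm T}Bv+u^{\rm T}W_{KK}u)\ge c\|D_K\|_2.$$
Thus $\|D\|_2\le C\epsilon_n$.

Finally, let $Q$ project onto the orthogonal complement of the range of $\Lambda$. By (S.7), $\|(\Sigma-\Sigma_0)(I-Q)\|_2\le C\epsilon_n$. Moreover, $Q\Lambda_0=QDN^{-1}$ and
$$(\Sigma-\Sigma_0)Q=(\delta^{-2}-\delta_0^{-2})Q+\Lambda_0G\Lambda_0^{\rm T}Q.$$
So $\Sigma-\Sigma_0$ is within $C\epsilon_n$ of $(\delta^{-2}-\delta_0^{-2})Q$ in operator norm. Its trace is $O(dr)$ by (S.3) and (S.6), and ${\rm tr}\,Q\ge d/2$. Hence $|\delta^{-2}-\delta_0^{-2}|\le C\epsilon_n$ and $\|\Sigma-\Sigma_0\|_2\le C\epsilon_n$. The theorem follows from $\Omega-\Omega_0=\Omega(\Sigma_0-\Sigma)\Omega_0$. $\square$

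**Lemma 3.** *Under (A1), for fixed $\eta\in(0,1)$ and $A\ge2$, we have $\sup_{\Omega_0\in\mathcal P(s,q)}\mathbb E_{\Omega_0}\Pi(\mathcal N^c\mid y_{1:n})\to0$.*

*Proof.* Let $\Pi'$ be the law in Section 2.1 restricted to the singular value constraint, without renormalization. It gives the same posterior as $\Pi$.

For a constant $\theta\le\eta^2$, let $\mathcal F=\{|K|(k+L)\le\theta n\}$. Before restriction and given $k$, the probability that $|K|\ge j$ is at most $(d\nu_k)^j\le e^{-j(k+L)}$. So $\Pi'(\mathcal F^c)\le e^{-\theta n}$. By Markov's inequality, with high probability the likelihood ratio has $\Pi'$-integral at most $e^{-\theta n/2}$ over $\mathcal F^c$.

The set $\mathcal F$ involves at most $d^2e^{\theta n}$ pairs $(k,K)$, each with at most $\theta n+1$ parameters. Write $x=\|\Omega-\Omega_0\|_F$. By Lemma 2(ii) and (S.1), with high probability
$$-Cn(x^2+\sqrt\theta x)\le\ell(\Omega)-\ell(\Omega_0)\le-cnx^2+Cn\sqrt\theta x\quad\text{on }\mathcal F,\tag{S.9}$$
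with constants free of $\theta$. Choose $\theta$ so small that the upper bound is at most $-\theta n/2$ for $x\ge\eta$. The integral over $\mathcal N^c$ is then at most $2e^{-\theta n/2}$.

For the denominator, take a small constant $\eta'$ and put $\rho=\eta'/\sqrt m$. Consider the set on which
$$k=q,\quad K=K_0,\quad\max_j\|\lambda_j-\lambda_{0j}\|\le\rho,\quad|\delta^2-\delta_0^2|\le\eta'/\sqrt d.$$
It meets the prior constraints, lies in $\mathcal F$, and has $x\le C\eta'$. By (S.9), the likelihood ratio on it is at least $e^{-\theta n/4}$ if $\eta'$ is small. It remains to show that its prior mass is $e^{-o(n)}$.

Let $h=n\rho^2/q$, so that $1\le h\le n/m$. A ball of radius $\rho$ in $\mathbb R^q$ has volume at least $(\rho/\sqrt q)^q$. The ball about $\lambda_{0j}$ therefore has $g_q$-mass at least
$$(ch)^{q/2}\{2h(1+\|\lambda_{0j}\|/\rho)^2\}^{-(q+1)/2}\ge c^qh^{-1/2}(1+\|\lambda_{0j}\|^2/\rho^2)^{-q}.$$
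Since $\|\Lambda_0\|_F^2\le Cq$, Jensen's inequality bounds minus the log prior mass by
$$C\{Am(q+L)+mq\log(Cq/\eta'^2)+m\log(n/m)\}.$$
This is $o(n)$ by (A1). $\square$

### S.1.2 The Minimax Rate

**Proof of Theorem 2(a).** For a $(d-q)\times q$ matrix $E$, put $\Lambda_E=\binom{I_q}{E}$ and $\Omega_E=I+\Lambda_E\Lambda_E^{\rm T}$. Let $P_E$ be the law of the sample. If $E$ has $(s-1)$-sparse columns and $\|E\|_2\le1$, then $\Omega_E\in\mathcal P(s,q)$. Also $\|\Omega_E-\Omega_{E'}\|_2\ge\|E-E'\|_2$.

*A divergence bound.* Let $E$ be random with $\|E\|_F\le1$ and $\|E\|_2\le\rho=o(1)$, and let $E'$ be an independent copy. We claim that
$${\rm KL}(\mathbb EP_E\|P_0)\le Cn\rho^2+\log\mathbb E\exp\{n\langle E,E'\rangle/2\}.\tag{S.10}$$
With $H=(2I+E^{\rm T}E)^{-1}$ and $R={\rm diag}(\sqrt2I_q,I_{d-q})$, set
$$B_E=I-R\,\Omega_E^{-1}R=\begin{pmatrix}-E^{\rm T}EH&\sqrt2HE^{\rm T}\\ \sqrt2EH&EHE^{\rm T}\end{pmatrix}.$$
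Gaussian integration gives $\int dP_E\,dP_{E'}/dP_0=\det(I-B_EB_{E'})^{-n/2}$.

The diagonal blocks of $B_E$ have Frobenius norm at most $\rho$, and $\|2EH-E\|_F\le\rho^2$. Also $\|B_E\|_2\le C\rho$ and $\|B_E\|_F\le C$. Expanding the logarithm,
$$-\log\det(I-B_EB_{E'})\le{\rm tr}(B_EB_{E'})+\|B_EB_{E'}\|_F^2\le\langle E,E'\rangle+C\rho^2.$$
Now (S.10) follows from ${\rm KL}\le\log(1+\chi^2)$.

*The terms $sL$ and $s\sqrt{qL}$.* Take integers $g,h$ with $gh\le q$, and split the first $gh$ columns into $h$ groups of size $g$. Form $p=(s-1)g$ disjoint blocks of $N=\lfloor(d-q)/p\rfloor\ge d^\gamma/2$ rows, arranged in $s-1$ layers of $g$ blocks. A word $\theta\in\{1,\dots,N\}^p$ selects one row from each block.

For each layer and each column group, independently draw a uniform matching between the $g$ selected rows and the $g$ columns. Put the value $\alpha$ at the matched positions of $E$ and zero elsewhere. Each selected row has $h$ nonzero entries and each used column has $s-1$. So
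$$\|E\|_2^2\le\rho^2:=\alpha^2(s-1)h,\qquad\|E\|_F^2=g\rho^2.$$

For a small constant $c_1$, we make two choices:

1. $g=h=1$ and $n\alpha^2=c_1L$. Then $n\rho^2\asymp sL$.
2. If $q\ge L$, take $g=\lfloor\sqrt{q/L}\rfloor$, $h=\lfloor gL\rfloor$ and $n\alpha^2=c_1$. Then $n\rho^2\asymp s\sqrt{qL}$.

In both cases $\|E\|_F^2\le sqL/n\to0$ and $n\rho^2\le c_1pL$.

Fix $\theta$. In the first case the last term of (S.10) is $n\rho^2/2$. In the second, $\langle E,E'\rangle/\alpha^2$ is a sum of $(s-1)h$ independent copies of the number $Y$ of fixed points of a uniform permutation. Since
$$\mathbb Ee^{uY}=\sum_{j=0}^g(e^u-1)^j/j!\le\exp(e^u-1)\qquad(u\ge0),$$
that term is at most $n\rho^2$. Each mixture therefore has divergence at most $Cc_1pL$ from $P_0$.

Greedy packing gives at least $(\sqrt N/2)^p\ge e^{\gamma pL/4}$ words at mutual Hamming distance at least $p/2$. Let $E,E'$ come from two such words, and let $v$ be the normalized indicator of the used columns. Whatever the matchings,
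$$\|(E-E')v\|\ge\alpha h\sqrt p/\sqrt{gh}=\rho.$$
An estimator with error below $\rho/2$ thus identifies the word. By Fano's inequality (Tsybakov, 2009), it fails with average probability at least $1/2$ when $c_1$ is small.

*The term $q$.* We may assume $q\ge L$. Let $E$ have the single nonzero row $\sqrt{c_1/n}\,w$, where $w$ ranges over at least $e^{q/8}$ sign vectors at mutual Hamming distance at least $q/4$. These matrices are $\sqrt{c_1q/n}$-separated, and (S.10) bounds their divergences from $P_0$ by $Cc_1q$. Fano's inequality applies again. The largest of the three bounds is of order $\psi_n$. $\square$

**Proof of Theorem 2(b).** We first record a bound for maximum likelihood. Consider a compact set of matrices of the form (2), with eigenvalues in $[c,C]$. Suppose that the loadings are supported on one of at most $e^p$ patterns of size at most $p$, where $p\to\infty$ and $p=o(n)$. Let the true precision $\Omega^\circ$ have eigenvalues in $[c,C]$ and Frobenius distance $x_*$ from the set. By (S.1) and Lemma 2(ii), the Frobenius error $x$ of the maximizer satisfies $cx^2\le Cx_*^2+C\sqrt{p/n}\,(x+x_*)$ with high probability. Thus
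$$x\le C(x_*+\sqrt{p/n}).\tag{S.11}$$

Split the data into five blocks of size $\lfloor n/5\rfloor$, with second moment matrices $S^{(1)},\dots,S^{(5)}$. Each bound below holds with high probability, conditionally on the success of the earlier steps. If a step is undefined, the estimator returns $I$.

*Step 1: A pilot.* Maximize the likelihood of the first block over $\mathcal P(s,q)$. By (S.11) with $p=sqL$, the error is $o(1)$. By Lemma 1(ii), an orthonormal basis $\tilde U$ of the fitted loadings has $s_{\min}(\tilde U^{\rm T}\Lambda_0)\ge\kappa/3$.

Let $\hat\sigma^2$ be a median of the diagonal of $S^{(1)}$. More than half the diagonal entries of $\Sigma_0$ equal $\delta_0^{-2}$, so $|\hat\sigma^2-\delta_0^{-2}|\le C\sqrt{L/n}$.

*Step 2: Screening rows.* This is a form of group thresholding (Cai et al., 2013; Collier and Dalalyan, 2017). Let $T=\sqrt{L(q+L)}$ and
$$a_j=\tilde U^{\rm T}(\hat\sigma^2I-S^{(2)})e_j,\qquad b_j=\tilde U^{\rm T}(\hat\sigma^2I-S^{(3)})e_j.$$
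Their common conditional mean $\mu_j$ is within $C\sqrt{L/n}$ of $\tilde U^{\rm T}\Lambda_0G\Lambda_0^{\rm T}e_j$, whose norm is of order $\|\lambda_{0j}\|$. Apply Lemma 2(i) to $a_j-\mu_j$, to $\mu_j^{\rm T}(a_j-\mu_j)$ and, given $a_j$, to $a_j^{\rm T}(b_j-\mu_j)$. For all $j$,
$$\big|a_j^{\rm T}b_j-\|\mu_j\|^2\big|\le C\sqrt{L/n}\,\Big(\|\mu_j\|+\sqrt{(q+L)/n}\Big)\le\tfrac12\|\mu_j\|^2+CT/n.$$

Let $K=\{j:a_j^{\rm T}b_j>C_1T/n\}$ with $C_1$ large. Then $K$ contains only nonzero rows of $\Lambda_0$, so $|K|\le sq$. Off $K$ we have $\|\lambda_{0j}\|^2\le CT/n$. Writing $\Lambda_1=(\Lambda_0)_K$ and $\Lambda_2=(\Lambda_0)_{K^c}$, Lemma 1(i) gives
$$\|\Lambda_2\|_2^2\le CsT/n\le C\psi_n^2=o(1).\tag{S.12}$$
In particular, $s_{\min}(\Lambda_1)\ge\kappa/2$.

*Step 3: Refitting.* The coordinates in $K$ have precision matrix
$$\delta_0^2I+\Lambda_1\{I-\Lambda_2^{\rm T}(\delta_0^2I+\Lambda_2\Lambda_2^{\rm T})^{-1}\Lambda_2\}\Lambda_1^{\rm T}.$$
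Its squared Frobenius distance from $\delta_0^2I+\Lambda_1\Lambda_1^{\rm T}$ is at most $Cq(sT/n)^2\le Cs(q+L)/n$, because $sqL\le n$.

Maximize their likelihood, using the fourth block, over the analogue of $\mathcal P(s,q)$ on $K$ with $\kappa/2$ in place of $\kappa$. There are at most $(eq)^{sq}$ maximal support patterns, so (S.11) applies with $p=F:=sq\log(eq)+sL$. Let $U$ be an orthonormal basis of the fitted loadings and let $Q=I-UU^{\rm T}$. Lemma 1(ii) gives
$$s_{\min}(U^{\rm T}\Lambda_1)\ge\kappa/3,\qquad\|Q\Lambda_1\|_F\le C\sqrt{F/n}.$$
These bounds are immediate if $|K|=q$.

*Step 4: Correcting in operator norm.* Put $\Gamma=\Lambda_1G\Lambda_1^{\rm T}$ and $D=Q\Gamma U=-Q(\Sigma_0)_{KK}U$. For a large constant $C_2$, the matrix $D$ belongs to the compact set
$$\mathcal D=\{QXN:\ X\text{ has }q\text{ columns, each }s\text{-sparse},\ \|QX\|_F\le C_2\sqrt{F/n},\ \|N\|_2\le C_2\}.$$
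Let $t=\lceil\sqrt q\rceil$. For $J\subset K$ of size $\min(st,|K|)$, let $P_J$ project onto ${\rm span}\{Qe_j:j\in J\}$. Define the seminorm $\|Y\|_*=\max_J\|P_JY\|_2$.

We use Maurey's sampling argument (Pisier, 1981). Take $D',D''\in\mathcal D$ and a unit vector $v$. Then $z=(D'-D'')v$ is a sum of vectors $z_h=Qx_h$, with each $x_h$ being $s$-sparse and $\sum_h\|z_h\|\le C\sqrt{F/n}$. Sample $t$ terms independently, with probabilities proportional to $\|z_h\|$, and rescale each to have mean $z$. Their average lies in the range of some $P_J$ and has mean squared error at most $CF/(nt)$. Hence
$$\|D'-D''\|_2\le\|D'-D''\|_*+C\sqrt{F/(nt)}.$$

Let $Y=-QS^{(5)}_{KK}U$, and let $\hat D$ minimize $\|Y-\cdot\|_*$ over $\mathcal D$. There are at most $(eq)^{st}$ sets $J$, so Lemma 2(i) gives
$$\|\hat D-D\|_2\le2\|Y-D\|_*+C\sqrt{\frac F{nt}}\le C\sqrt{\frac{st\log(eq)+q+L+F/t}{n}}\le C\bar\psi_n.$$

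*Step 5: Assembling.* The matrix $H=U^{\rm T}\Gamma U$ has eigenvalues in $[c,C]$. Since $U^{\rm T}\Lambda_1$ is invertible and $\Gamma U=UH+D$,
$$\Gamma=(UH+D)H^{-1}(UH+D)^{\rm T}.$$
Define $\hat\Gamma$ by substituting $\hat D$ and $\hat H=\hat\sigma^2I-U^{\rm T}S^{(5)}_{KK}U$. The latter has error at most $C\sqrt{(q+L)/n}$. As $\bar\psi_n\to0$, we get $\|\hat\Gamma-\Gamma\|_2\le C\bar\psi_n$.

Extend $\hat\Gamma$ by zeros. By (S.12), $\hat\sigma^2I-\hat\Gamma$ is within $C\bar\psi_n$ of $\Sigma_0$. Its inverse is the required estimator. $\square$

### S.1.3 The Dirichlet–Laplace Prior

**Proof of Theorem 3.** Let $\mathcal B(\alpha)$ be the set of $\Omega$ for which $\log(p_{\Omega_0}/p_\Omega)(y_1)$ has mean and variance at most $\alpha^2$. For small $\alpha$, it contains the Frobenius ball of radius $c\alpha$ about $\Omega_0$. We use two results from Ghosal and van der Vaart (2017, Theorems 8.9 and 8.20), valid when $n\alpha^2\to\infty$.

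- **(F1)** Suppose $\Pi\{\mathcal B(\alpha)\}\ge e^{-n\alpha^2}$ and $\Pi(\mathcal F^c)\le e^{-5n\alpha^2}$. If $\beta\ge\alpha$ and $\mathcal F$ is covered by $e^{n\beta^2}$ Hellinger balls of radius $\beta/2$, then the posterior concentrates at Hellinger rate $\beta$.
- **(F2)** If $\Pi(\mathcal A)/\Pi\{\mathcal B(\alpha)\}=o(e^{-2n\alpha^2})$, then the expected posterior mass of $\mathcal A$ tends to zero.

Let $\xi=(nd\bar q)^{-5}$, and call a loading *large* if its modulus is at least $\xi$. A loading is $\tau z$, with $\tau\sim{\rm Ga}(a,b)$ and $z$ standard Laplace. Since $a\le1\le b$ and $a\le1/\Gamma(a)\le2a$,
$$\mathbb P(|\tau z|\ge\xi)\le2a\int_{\xi^2}^\infty u^{a-1}e^{-u}du+e^{-1/\xi}\le CaL,\qquad\mathbb P(|\tau z|>n^2)\le2e^{-n}.\tag{S.13}$$
In particular, any fixed set of entries contains no large one with probability at least $e^{-CL}$. Integrating over $\tau\in[b^{-1/2},2b^{-1/2}]$ shows that the density of a loading is at least $ca\,e^{-C\sqrt b}$ on $[-2/\kappa,2/\kappa]$.

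(a) Require all loadings and $\delta^2$ to be within $\xi$ of their true values, after padding $\Lambda_0$ with zero columns. This event has mass at least $e^{-CsqL}$. So the prior mass condition in (F1) holds with $n\alpha^2=C_1sqL$.

Let $\mathcal F$ consist of parameters with all loadings bounded by $n^2$ and fewer than $j=\lceil C_2sqL\rceil$ large ones. By (S.13), for large $C_2$,
$$\Pi_{\rm DL}(\mathcal F^c)\le(CL/j)^j+2d\bar qe^{-n}\le e^{-5n\alpha^2}.$$
Rounding all parameters toward zero on the grid $\xi\mathbb Z$ gives a Frobenius $C/n$-net of $\mathcal F$ with log-cardinality at most $CjL$.

The Hellinger affinity between two precision matrices is $\prod_i\{2\sqrt{\mu_i}/(1+\mu_i)\}^{1/2}$, where the $\mu_i$ are the eigenvalues of $\Omega'^{-1}\Omega$. Their Hellinger distance is therefore of order $\min\{1,(\sum_i(\mu_i-1)^2)^{1/2}\}$. This is at most $C\|\Omega-\Omega'\|_F$ when $\Omega'\succeq cI$, and at least $c\min(1,\|\Omega-\Omega_0\|_F)$ when $\Omega'=\Omega_0$. Applying (F1) with $\beta^2=C_3sqL^2/n\to0$ proves (a).

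(b) Let the first $q$ rows of $\Lambda_0$ form $I_q$, let row $q+1$ have all entries equal to $t=\sqrt{c_1L/n}$, and let the other rows vanish. Put $\rho=t\sqrt q\to0$ and $\mathcal A=\{\|\Omega-\Omega_0\|_2\le\rho/5\}$.

Since $\bar q<d$, the least eigenvalue of $\Omega$ is $\delta^2$. On $\mathcal A$ we thus have $\|\Lambda\Lambda^{\rm T}-\Lambda_0\Lambda_0^{\rm T}\|_2\le2\rho/5$. Keeping only the large entries gives a matrix $\Lambda'$ with $\|\Lambda'\Lambda'^{\rm T}-\Lambda_0\Lambda_0^{\rm T}\|_2\le\rho/2$. The first $q$ rows of $\Lambda'$ are then linearly independent, and at most $q/4$ of them are orthogonal to row $q+1$.

Each of the remaining rows among the first $q$ either has a second nonzero entry, or has its only nonzero entry in a column where row $q+1$ is nonzero. Columns of the latter kind are distinct, by linear independence. The first $q+1$ rows therefore contain at least $7q/4$ large entries. As $\log n=o(L)$, (S.13) gives
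$$\Pi_{\rm DL}(\mathcal A)\le\{C(q+1)\bar qaL\}^{7q/4}=a^{7q/4}e^{o(qL)}.$$

Now require the first $q$ diagonal entries of $\Lambda$ to be within $n^{-1/2}$ of one, no other entry to be large, and $|\delta^2-\delta_0^2|\le\xi$. This event has mass at least
$$(ca\,n^{-1/2}e^{-C\sqrt b})^qe^{-CL}=a^qe^{-o(qL)}.$$
It lies in $\mathcal B(C\rho)$, with $C$ free of $c_1$. The ratio of the two prior masses is at most $e^{-qL/2}$, while $n\rho^2=c_1qL$. For small $c_1$, (F2) proves (b). $\square$
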